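\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BF}{\mathcal{BF}}
\newcommand{\CM}{\mathcal{CM}}
\newcommand{\CBF}{\mathcal{CBF}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{From fractional powers to Pick functions:\\
Products of Bernstein functions and of variograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

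\begin{document}
\maketitle

\begin{abstract}
We prove that $g_1(f_1)\,g_2(f_2)$ is a Bernstein function for all Bernstein functions $g_1,g_2$, provided that $f_1$, $f_2$ and $f_1f_2$ are complete Bernstein functions. The product theorem of Porcu and Schilling is the case where $f_1$ and $f_2$ are powers. We also prove that, for a complete Bernstein function $k$ and a Bernstein function $f$, the product $k\,g(f)$ is Bernstein for every Bernstein function $g$ if and only if $kf$ is Bernstein. Both statements fail if completeness is omitted. They yield new families of variograms whose products are variograms in every dimension.

\medskip
\noindent\textit{Keywords:} complete Bernstein functions; Pick functions; products; subordinators; variograms
\end{abstract}

\section{Introduction}

Since the work of Schoenberg and Bochner, Bernstein functions have served as a link between harmonic analysis, probability and potential theory. They are the Laplace exponents of subordinators, and they operate by composition on the variograms of spatial statistics, from which kriging predictors are computed. The monographs of Berg and Forst \cite{BF} and of Schilling, Song and Vondra\v{c}ek \cite{SSV} cover the analytic theory, and Chil\`es and Delfiner \cite{CD} cover the statistical side.

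We call $\gamma\colon\real^d\to[0,\infty)$ a \emph{variogram} if it is even and if
\[
\sum_{i,j=1}^n a_ia_j\gamma(\xi_i-\xi_j)\le0
\]
for all $\xi_1,\dots,\xi_n\in\real^d$ and all real $a_1,\dots,a_n$ with sum zero. Up to the additive constant $\gamma(0)$, these are the variances of the increments of intrinsically stationary random fields. For a continuous $f$, the function $f(|\xi|^2)$ is a variogram in every dimension precisely when $f$ is a Bernstein function.

Covariance functions may be multiplied freely, but variograms may not: $|\xi|^2$ is a variogram and $|\xi|^4$ is not. Ma \cite{Ma} found that $(1-\ee^{-a_1|\xi|})(1-\ee^{-a_2|\xi|})$, with $a_1,a_2>0$, is nevertheless a variogram. Porcu and Schilling \cite{PS} explained this by showing that $g_1(x^{\alpha_1})g_2(x^{\alpha_2})$ is a Bernstein function whenever $g_1,g_2$ are Bernstein functions, $\alpha_i\ge0$ and $\alpha_1+\alpha_2\le1$. Earlier results with equal exponents are due to Berg, Boyadzhiev and deLaubenfels \cite{BBL} and to Bertoin, Roynette and Yor \cite{BRY}. The general problem is to find the pairs of inner functions $f_1,f_2$ for which
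\begin{equation}\label{product}
x\mapsto g_1(f_1(x))\,g_2(f_2(x))
\end{equation}
is a Bernstein function for all Bernstein functions $g_1,g_2$. Taking each $g_i$ to be $1$ or the identity, we see that $f_1$, $f_2$ and $f_1f_2$ have to be Bernstein functions.

A second product theorem comes from operator theory. Uchiyama \cite{U} showed that \eqref{product} is a complete Bernstein function if $f_1\not\equiv0$, $g_1$ and $g_2$ are complete Bernstein functions and $f_2(x)=x/f_1(x)$. Here the inner functions are much more general than powers. The outer functions, however, are restricted, and $1-\ee^{-x}$, which gives the exponential and Gaussian models, is not allowed.

Our main result, Theorem \ref{main}, admits Uchiyama's inner functions together with arbitrary outer Bernstein functions. It states that \eqref{product} is always a Bernstein function if $f_1$, $f_2$ and $f_1f_2$ are complete Bernstein functions. In effect, the two numbers $\alpha_1,\alpha_2$ of Porcu and Schilling are replaced by two arbitrary measurable functions $\eta_1,\eta_2\ge0$ with $\eta_1+\eta_2\le1$.

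Our second result, Theorem \ref{onesided}, concerns the case where $g_2$ is the identity and $f_2$ is a complete Bernstein function. We show that the necessary condition found above is then also sufficient. An explicit example shows that neither theorem survives the removal of completeness. To our knowledge, both theorems are new.

Section \ref{sec2} recalls the facts on complete Bernstein functions that we need and prepares a reduction to rational functions. Section \ref{sec3} contains the two product theorems and the counterexample. Section \ref{sec4} draws the consequences for variograms and subordinators.

\section{Complete Bernstein functions and rational approximation}\label{sec2}

The material of this section is known or is a routine consequence of known results. Our general reference is \cite{SSV}. We write $\HH$ for the open upper half-plane and $\LL$ for the Laplace transform.

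The class $\CM$ of \emph{completely monotone} functions consists of the smooth $f$ on $(0,\infty)$ with $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. Equivalently, $f$ is the Laplace transform of a positive measure on $[0,\infty)$. The class $\BF$ of \emph{Bernstein functions} consists of the $f\ge0$ with $f'\in\CM$. These are the functions
\begin{equation}\label{LK}
f(x)=a+bx+\int_{(0,\infty)}(1-\ee^{-xt})\,\nu(\dd t),
\end{equation}
where $a,b\ge0$ and $\nu$ is a positive measure with $\int\min(t,1)\,\nu(\dd t)<\infty$. We put $f(0)=a$. If $\nu$ has a completely monotone density, then $f$ is a \emph{complete Bernstein function}, and we write $f\in\CBF$. Both $\BF$ and $\CBF$ are convex cones, closed under composition and under finite pointwise limits. A Bernstein function $f\not\equiv0$ is strictly positive on $(0,\infty)$.

\begin{remark}\label{reduce}
For $x>0$ we have $1=\lim_{s\to\infty}(1-\ee^{-sx})$ and $x=\lim_{s\to0}(1-\ee^{-sx})/s$. Approximating the integral in \eqref{LK} by finite sums, we see that every $g\in\BF$ is a pointwise limit on $(0,\infty)$ of non-negative linear combinations of the functions $1-\ee^{-sx}$, $s>0$. Hence, for strictly positive $f_1,f_2$, it is enough to test \eqref{product} with outer functions of this form.
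\end{remark}

The following two representations are Theorems 6.2 and 6.10 of \cite{SSV}.

\begin{theorem}\label{rep}
Let $f\colon(0,\infty)\to(0,\infty)$. Each of the following is equivalent to $f\in\CBF$.
\begin{enumerate}
\item[\textup{(i)}] There are $a,b\ge0$ and a positive measure $\sigma$ with $\int(1+t)^{-1}\sigma(\dd t)<\infty$ such that
\begin{equation}\label{stieltjes}
f(x)=a+bx+\int_{(0,\infty)}\frac{x}{x+t}\,\sigma(\dd t).
\end{equation}
\item[\textup{(ii)}] There is a measurable $\eta\colon(0,\infty)\to[0,1]$ such that
\begin{equation}\label{exprep}
f(x)=f(1)\exp\int_0^\infty\Bigl(\frac1{1+t}-\frac1{x+t}\Bigr)\eta(t)\,\dd t.
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{stieltjes}, $f$ is a Pick function, that is, it extends holomorphically to $\HH$ with $\Im f\ge0$. We call $\eta$ the \emph{exponent} of $f$. The power $x^\alpha$ has the constant exponent $\alpha$. By Stieltjes inversion, a bounded $\eta$ in \eqref{exprep} is determined almost everywhere by $f$. Therefore, for non-zero $f_1,f_2\in\CBF$ with exponents $\eta_1,\eta_2$,
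\begin{equation}\label{sumeta}
f_1f_2\in\CBF\quad\Longleftrightarrow\quad \eta_1+\eta_2\le1\ \text{ almost everywhere}.
\end{equation}

\begin{defn}
We denote by $\RR$ the set of bounded rational complete Bernstein functions.
\end{defn}

The poles of a rational Pick function which is real on the real axis are real and simple, with negative residues. Thus every $f\in\RR$ has the form
\begin{equation}\label{rational}
f(w)=c-\sum_{j=1}^n\frac{c_j}{w-b_j},\qquad n\ge0,\quad c_j>0,\quad b_n<\dots<b_1<0.
\end{equation}
The set $\RR$ is a convex cone, and it is invariant under the dilations $f\mapsto f(\cdot/t)$, $t>0$.

\begin{lemma}\label{approx}
Let $f_1,f_2,f_1f_2\in\CBF\setminus\{0\}$. There are $f_{1,N},f_{2,N}\in\RR$ such that $f_{1,N}f_{2,N}\in\RR$ and $f_{i,N}\to f_i$ pointwise on $(0,\infty)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Divide $[0,N)$ into cells $C$ of length $1/N$. By \eqref{sumeta}, each cell contains two disjoint intervals $I_1(C)$ and $I_2(C)$, possibly empty, of lengths $\int_C\eta_1$ and $\int_C\eta_2$. Let $\eta_{i,N}$ be the indicator function of $\bigcup_CI_i(C)$. Define $f_{i,N}$ by \eqref{exprep} with exponent $\eta_{i,N}$ and $f_{i,N}(1)=f_i(1)$.

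Since $\eta_{1,N}+\eta_{2,N}\le1$, the functions $f_{1,N}$, $f_{2,N}$ and their product are in $\CBF$. An interval with endpoints $a<b$ contributes to \eqref{exprep} a constant multiple of the factor $(x+a)/(x+b)$, so all three functions are in $\RR$.

For fixed $x>0$, the kernel $\kappa(t)=(x-1)/((1+t)(x+t))$ of \eqref{exprep} is monotone and integrable. As $\eta_i$ and $\eta_{i,N}$ have the same integral over each cell,
\[
|\log f_i(x)-\log f_{i,N}(x)|\le\frac{|\kappa(0)|}{N}+\int_N^\infty|\kappa(t)|\,\dd t\longrightarrow0.\qedhere
\]
\end{proof}

Let $f$ be as in \eqref{rational}. Then $f=c-\LL m$, where $m(t)=\sum_jc_j\ee^{b_jt}$. Expanding the exponential gives
\begin{equation}\label{density}
\ee^{-f}=\ee^{-c}+\LL p_f,\qquad p_f:=\ee^{-c}\sum_{l\ge1}\frac{m^{*l}}{l!}\in L^1(0,\infty).
\end{equation}
Inverting the rational Laplace transforms $(\LL m)^l$ term by term, we find
\begin{equation}\label{contour}
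p_f(t)=\frac1{2\pi\ii}\oint\ee^{tw-f(w)}\,\dd w=\frac1t\,p_{f(\cdot/t)}(1),\qquad t>0,
\end{equation}
where the contour winds once around each $b_j$.

The next lemma expresses $p_f(1)$ through the inverse of $w-f(w)$. In substance it is contained in Burridge, Kuznetsov, Kwa\'snicki and Kyprianou \cite{BKKK}, Theorem 1 and Proposition 1, where it comes from Kendall's identity. Inverse functions of this kind also occur in free probability \cite{Biane}. The idea of evaluating \eqref{contour} on the curve where the exponent is real is borrowed from Stahl's proof of the BMV conjecture; see \cite{Stahl,Er}. We give a direct argument.

\begin{lemma}\label{inverse}
Let $f\in\RR$ be as in \eqref{rational}. For every $\zeta\in\HH$, the equation $w-f(w)=\zeta$ has exactly one solution $w=\omega_f(\zeta)$ in $\HH$. There is a finite positive measure $\rho_f$ with compact support in $\real$ such that
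\begin{equation}\label{omega}
\omega_f(\zeta)=\zeta+c+\int\frac{\rho_f(\dd v)}{v-\zeta}
\qquad\text{and}\qquad
p_f(1)=\int\ee^v\,\rho_f(\dd v).
\end{equation}
\end{lemma}

\begin{proof}
The solutions are the roots of a monic polynomial of degree $n+1$ whose coefficients depend continuously on $\zeta$. For $\zeta\in\HH$, none of them is real. The number of roots in $\HH$, counted with multiplicity, is therefore the same for all $\zeta\in\HH$.

For large $|\zeta|$, the roots are given by the local inverses of $w-f(w)$ at its simple poles $\infty,b_1,\dots,b_n$. They are
\[
\zeta+c+O(\zeta^{-1})\qquad\text{and}\qquad b_j+c_j\zeta^{-1}+O(\zeta^{-2}),\quad j=1,\dots,n.
\]
If $\zeta=\ii Y$ and $Y$ is large, only the first lies in $\HH$. Hence there is always exactly one root in $\HH$. It is simple, so $\omega_f\colon\HH\to\HH$ is holomorphic.

By the identity theorem, $\omega_f$ agrees for large $|\zeta|$ with the local inverse at $\infty$, which is real on the real axis. The measure in the Nevanlinna representation of the Pick function $\omega_f$ thus has compact support, and the expansion at $\infty$ gives the first formula in \eqref{omega}.

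Finally, take as contour in \eqref{contour} the image of a large circle under the extended function $\omega_f$. Since $\omega_f'(\zeta)=1+\int(\zeta-v)^{-2}\rho_f(\dd v)$, we get
\[
p_f(1)=\frac1{2\pi\ii}\oint\ee^{\zeta}\omega_f'(\zeta)\,\dd\zeta=\int\ee^v\,\rho_f(\dd v).\qedhere
\]
\end{proof}

\section{Bernstein functions and their stability under products}\label{sec3}

We begin with the theorem that we are going to extend.

\begin{theorem}[\cite{PS}, Theorem 10]\label{PSthm}
If $g_1,g_2\in\BF$, $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2\le1$, then $g_1(x^{\alpha_1})g_2(x^{\alpha_2})$ belongs to $\BF$.
\end{theorem}

Its proof in \cite{PS} writes the derivative of \eqref{product} as
\[
f_1'f_2\cdot g_1'(f_1)\,\frac{g_2(f_2)}{f_2}+f_1f_2'\cdot g_2'(f_2)\,\frac{g_1(f_1)}{f_1}
\]
and uses that $f_1'f_2$ and $f_1f_2'$ are completely monotone. In the borderline case $f_1f_2=x$, this argument applies to powers and to nothing else. Indeed, $f_1'f_2+f_1f_2'=1$, so if both terms are non-increasing, then both are constant, and $f_1$ is a multiple of a power. The conclusion nevertheless holds much more widely.

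\begin{theorem}\label{main}
Let $f_1,f_2\in\CBF$ be such that $f_1f_2\in\CBF$. Then
\[
(g_1\circ f_1)\cdot(g_2\circ f_2)\in\BF\qquad\text{for all }g_1,g_2\in\BF.
\]
In particular, $g_1(f(x))\,g_2(x/f(x))$ is a Bernstein function for all $f\in\CBF\setminus\{0\}$ and all $g_1,g_2\in\BF$.
\end{theorem}

By \eqref{sumeta}, Theorem \ref{PSthm} is the case of constant exponents. We shall deduce Theorem \ref{main} from a comparison of $\rho_{f_1+f_2}$ with $\rho_{f_1}+\rho_{f_2}$, which in turn rests on two identities. For $u\in\HH$, put
\[
\theta(u):=\beta-\sin\beta\cos\beta,\qquad\text{where }\beta=\arg u\in(0,\pi).
\]
As $\beta$ runs from $0$ to $\pi$, this expression increases from $0$ to $\pi$.

The complex integrals below are taken along paths in $\mathbb C\setminus(-\infty,0]$. Their integrands are holomorphic there and real on $(0,\infty)$. Their imaginary parts therefore do not change if the lower limit $1$ is replaced by any other positive number.

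\begin{lemma}\label{identities}
Let $f\in\RR$, $w\in\HH$ and $y=\Im w$.
\begin{enumerate}
\item[\textup{(i)}] With the notation of \eqref{rational},
\[
y\Re f(w)-\Im\int_1^wf(u)\,\dd u=\sum_{j=1}^nc_j\,\theta(w-b_j)\ge0.
\]
\item[\textup{(ii)}] If $\zeta:=w-f(w)$ lies in $\HH$, then for every $r\in\real$,
\begin{equation}\label{key}
\frac12\Im\int_1^w\bigl(u-f(u)-r\bigr)^2\,\dd u
=\frac y2\,|\zeta-r|^2-\frac23(\Im\zeta)^3+\int(v-r)\,\theta(\zeta-v)\,\rho_f(\dd v).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $\beta_j=\arg(w-b_j)$, we have
\[
\Im\int_1^wf(u)\,\dd u=cy-\sum_jc_j\beta_j,\qquad
y\Re f(w)=cy-\sum_jc_j\sin\beta_j\cos\beta_j.
\]

(ii) The uniqueness in Lemma \ref{inverse} gives $w=\omega_f(\zeta)$. Choose a real $L$ to the right of the support of $\rho_f$, so large that $\omega_f(L)>0$. We start the integral at $\omega_f(L)$ and substitute $u=\omega_f(s)$, where $s$ runs through the segment from $L$ to $\zeta$. By \eqref{omega}, twice the left-hand side of \eqref{key} equals
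\begin{equation}\label{split}
\Im\int_L^\zeta(s-r)^2\,\dd s+\int\biggl(\Im\int_L^\zeta\frac{(s-r)^2}{(s-v)^2}\,\dd s\biggr)\rho_f(\dd v).
\end{equation}
Put $q=\Im\zeta$. The first term is
\[
\tfrac13\Im\bigl[(\zeta-r)^3\bigr]=q|\zeta-r|^2-\tfrac43q^3.
\]
For the second term, put $\delta=v-r$ and $\beta=\arg(\zeta-v)$. The inner integrand is $1+2\delta/(s-v)+\delta^2/(s-v)^2$, so
\[
\Im\int_L^\zeta\frac{(s-r)^2}{(s-v)^2}\,\dd s=q+2\delta\beta+\frac{\delta^2q}{|\zeta-v|^2}.
\]
On the other hand, $|\zeta-r|^2=|\zeta-v|^2+2\delta\Re(\zeta-v)+\delta^2$ gives
\[
\frac{q\,|\zeta-r|^2}{|\zeta-v|^2}=q+2\delta\sin\beta\cos\beta+\frac{\delta^2q}{|\zeta-v|^2}.
\]
The difference of the last two expressions is $2\delta\,\theta(\zeta-v)$. Consequently, \eqref{split} equals
\[
|\zeta-r|^2\biggl(q+\int\frac{q}{|\zeta-v|^2}\,\rho_f(\dd v)\biggr)-\frac43q^3+2\int(v-r)\,\theta(\zeta-v)\,\rho_f(\dd v).
\]
By \eqref{omega}, the expression in large parentheses is $\Im\omega_f(\zeta)=y$.
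\end{proof}

The left-hand side of \eqref{key} is quadratic in $f$, and polarizing it brings in the product $f_1f_2$.

\begin{prop}\label{order}
If $f_1,f_2,f_1f_2\in\RR$, then for every $r\in\real$,
\begin{equation}\label{icx}
\int(v-r)_+\,\rho_{f_1+f_2}(\dd v)\le\int(v-r)_+\,\rho_{f_1}(\dd v)+\int(v-r)_+\,\rho_{f_2}(\dd v).
\end{equation}
\end{prop}

\begin{proof}
Put $f_0=0$, $f_3=f_1+f_2$ and $h=f_1f_2$. For $0<\varepsilon\le1$, let
\[
w=\omega_{f_3}(r+\ii\varepsilon),\qquad y=\Im w,\qquad a_j=f_j(w),\qquad y_j=\Im a_j\ge0\quad(j=1,2).
\]
Then $w=r+\ii\varepsilon+a_1+a_2$ and $y=\varepsilon+y_1+y_2$. The four points $\zeta_j=w-f_j(w)$ are given by
\[
\zeta_0-r=\ii\varepsilon+a_1+a_2,\qquad\zeta_1-r=\ii\varepsilon+a_2,\qquad\zeta_2-r=\ii\varepsilon+a_1,\qquad\zeta_3-r=\ii\varepsilon.
\]
They all lie in $\HH$, so \eqref{key} applies to each of $f_0,\dots,f_3$ at the same point $w$. Write
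\[
J_j=\int(v-r)\,\theta(\zeta_j-v)\,\rho_{f_j}(\dd v),
\]
and note that $J_0=0$ because $\rho_{f_0}=0$.

For a quantity $X_j$ depending on $j\in\{0,1,2,3\}$, let $\Delta X_j$ stand for $X_1+X_2-X_0-X_3$. Expanding the squares and cubes, we obtain
\begin{align*}
\Delta\bigl(u-f_j(u)-r\bigr)^2&=-2h(u),\\
\Delta|\zeta_j-r|^2&=-2\Re(a_1\overline{a_2})=-2\Re h(w)-4y_1y_2,\\
\Delta(\Im\zeta_j)^3&=-3y_1y_2(2\varepsilon+y_1+y_2)=-3y_1y_2(y+\varepsilon).
\end{align*}
Applying $\Delta$ to \eqref{key} therefore yields
\[
-\Im\int_1^wh(u)\,\dd u=-y\Re h(w)+2\varepsilon y_1y_2+J_1+J_2-J_3.
\]
Since $h\in\RR$, Lemma \ref{identities}(i) shows that $J_3\le J_1+J_2+2\varepsilon y_1y_2$. As $0\le\theta\le\pi$, it follows that
\begin{equation}\label{epsilon}
\int(v-r)\,\theta(r+\ii\varepsilon-v)\,\rho_{f_3}(\dd v)\le\pi\int(v-r)_+\,(\rho_{f_1}+\rho_{f_2})(\dd v)+2\varepsilon y^2.
\end{equation}

It remains to let $\varepsilon\to0$. By \eqref{rational}, there is a constant $C$, depending only on $f_3$, such that $y=\varepsilon+\Im f_3(w)\le1+C/y$. Hence $y$ stays bounded, and the last term of \eqref{epsilon} tends to $0$. Moreover, $\theta(r+\ii\varepsilon-v)$ tends to $\pi$ for $v>r$ and to $0$ for $v<r$. By dominated convergence, the left-hand side of \eqref{epsilon} tends to $\pi\int(v-r)_+\,\rho_{f_3}(\dd v)$.
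\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $f_1\equiv0$ or $f_2\equiv0$, then one factor is a non-negative constant and the other is in $\BF$. Otherwise, Remark \ref{reduce} allows us to assume that $g_i(x)=1-\ee^{-s_ix}$. The hypothesis is unchanged when $f_i$ is replaced by $s_if_i$, so we need only show that
\[
F:=(1-\ee^{-f_1})(1-\ee^{-f_2})\in\BF.
\]
By Lemma \ref{approx}, we may further assume that $f_1,f_2,f_1f_2\in\RR$.

Multiply \eqref{icx} by $\ee^r$ and integrate over $r\in\real$. Since $\int_\real(v-r)_+\,\ee^r\,\dd r=\ee^v$, Tonelli's theorem and \eqref{omega} give
\[
p_{f_1+f_2}(1)\le p_{f_1}(1)+p_{f_2}(1).
\]
The same inequality holds for the pair $f_1(\cdot/t),f_2(\cdot/t)$. By \eqref{contour}, we conclude that
\[
m_F(t):=p_{f_1}(t)+p_{f_2}(t)-p_{f_1+f_2}(t)\ge0\qquad\text{for all }t>0.
\]
According to \eqref{density}, the function $F=1-\ee^{-f_1}-\ee^{-f_2}+\ee^{-(f_1+f_2)}$ differs from $-\LL m_F$ by a constant. Thus
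\[
F'(x)=\int_0^\infty\ee^{-xt}\,t\,m_F(t)\,\dd t
\]
is completely monotone. Since $F\ge0$, we have $F\in\BF$.

For the last assertion, observe that if $f$ has exponent $\eta$, then $x/f(x)$ is of the form \eqref{exprep} with exponent $1-\eta$, and so belongs to $\CBF$.
\end{proof}

When only one factor carries an outer function, two of the three completeness assumptions can be dropped, and the resulting condition is exact.

\begin{theorem}\label{onesided}
Let $k\in\CBF$ and $f\in\BF$. Then $k\cdot(g\circ f)\in\BF$ for all $g\in\BF$ if and only if $kf\in\BF$.
\end{theorem}

The proof is independent of Theorem \ref{main}. For a real power series $A$, let $[z^n]A$ denote its $n$th coefficient. We write $A\in\NN$ if $[z^n]A\le0$ for all $n\ge1$. The following lemma cuts a series at half the relevant degree in order to produce a square, as is done in reflection positivity arguments.

\begin{lemma}\label{square}
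Let $K(z)=K_0-\sum_{n\ge1}q_nz^n$, where $K_0\ge0$ and $q_n=\int_{[0,1]}\tau^{n-1}\mu(\dd\tau)$ for a finite positive measure $\mu$. Let $P$ be a power series with non-negative coefficients. Then
\[
K\cdot(1-P)\in\NN\quad\Longrightarrow\quad K\cdot(1-P^2)\in\NN.
\]
\end{lemma}

\begin{proof}
Fix $n\ge1$ and let $l$ be the largest integer with $l<n/2$. Write $P=P_-+P_+$, where $P_-$ consists of the terms of degree at most $l$. Then
\[
K\cdot(1-P^2)=K\cdot(1-P_-)^2+2K\cdot(1-P)\cdot P_--K\cdot P_+^2.
\]
We check that each of the three terms on the right contributes a non-positive amount to the coefficient of $z^n$.

Let $1-P_-=\sum_{i=0}^la_iz^i$. Since $2l\le n-1$,
\[
[z^n]\,K\cdot(1-P_-)^2=-\sum_{i,j=0}^la_ia_jq_{n-i-j}=-\int_{[0,1]}\tau^{n-1-2l}\biggl(\sum_{i=0}^la_i\tau^{l-i}\biggr)^2\mu(\dd\tau)\le0.
\]
In the second term, the non-negative coefficients of $P_-$ are multiplied by coefficients of $K\cdot(1-P)$ of index at least $n-l\ge1$, and these are non-positive. Finally, $P_+^2$ has no terms of degree less than $n$, so $[z^n]\,K\cdot P_+^2=K_0\,[z^n]P_+^2\ge0$.
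\end{proof}

\begin{proof}[Proof of Theorem \ref{onesided}]
Necessity follows by taking $g(x)=x$. For the converse, let $kf\in\BF$. The case $f\equiv0$ is trivial, so by Remark \ref{reduce} we may assume that $g(x)=1-\ee^{-sx}$.

Given $x_0>0$ and a real analytic function $\phi$ on $(0,\infty)$, put $\widehat\phi(z)=\phi(x_0(1-z))$. Then $[z^n]\widehat\phi=(-x_0)^n\phi^{(n)}(x_0)/n!$. Thus a non-negative $\phi$ belongs to $\BF$ if and only if $\widehat\phi\in\NN$ for every $x_0>0$.

Fix $x_0$. The representation \eqref{stieltjes} of $k$ gives, for $n\ge1$,
\[
-[z^n]\widehat k=bx_0\mathbf 1_{\{n=1\}}+\int_{(0,\infty)}\Bigl(\frac{x_0}{x_0+t}\Bigr)^{n-1}\frac{x_0t}{(x_0+t)^2}\,\sigma(\dd t).
\]
Hence $K=\widehat k$ is of the form required in Lemma \ref{square}; the first term corresponds to an atom of $\mu$ at $0$.

If $2^j\ge sf(x_0)$, then $P=1-2^{-j}s\widehat f$ has non-negative coefficients, and $K\cdot(1-P)=2^{-j}s\,\widehat{kf}\in\NN$. Applying Lemma \ref{square} $j$ times, we obtain
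\[
\widehat k\cdot\Bigl(1-\bigl(1-2^{-j}s\widehat f\,\bigr)^{2^j}\Bigr)\in\NN.
\]
As $j\to\infty$, these functions converge to $\widehat k\cdot(1-\ee^{-s\widehat f})$ uniformly in a complex neighbourhood of $0$, so the limit belongs to $\NN$. Since $x_0$ was arbitrary, $k\cdot(1-\ee^{-sf})\in\BF$.
\end{proof}

\begin{corollary}\label{mixed}
For $f_1,f_2\in\CBF$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $f_1f_2\in\BF$;
\item[\textup{(ii)}] $(g_1\circ f_1)\cdot(g_2\circ f_2)\in\BF$ for all $g_1\in\BF$ and all $g_2\in\CBF$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (i). Theorem \ref{onesided} with $k=f_1$ and $f=f_2$ shows that $f_1\cdot(g_2\circ f_2)\in\BF$. A second application, with $k=g_2\circ f_2\in\CBF$ and $f=f_1$, gives (ii). For the converse, take $g_1(x)=g_2(x)=x$.
\end{proof}

Condition (i) is strictly weaker than $f_1f_2\in\CBF$. For instance, the product of the complete Bernstein functions $x+2$ and $\frac43-\frac1{x+1}-\frac1{x+3}$ is of the form \eqref{LK} with $\nu(\dd t)=(\ee^{-t}-\ee^{-3t})\,\dd t$. This density is positive but not monotone.

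One might hope that $f_1,f_2,f_1f_2\in\BF$ is always sufficient for \eqref{product} to be a Bernstein function. This is false, even if $f_1f_2=x$ and both outer functions are complete.

\begin{prop}\label{counter}
Let $f(x)=x+1-\ee^{-x-1}$, $k(x)=x/f(x)$ and $g(x)=x/(1+x)$. Then $f,k\in\BF$ and $kf,g\in\CBF$, but $k\cdot(g\circ f)\notin\BF$.
\end{prop}

\begin{proof}
The assertions on $f$, $kf$ and $g$ are clear. With $y=x+1$, we have
\[
1-k(x)=\frac{1-\ee^{-y}}{y-\ee^{-y}}=\frac{1-\ee^{-y}}{y}\sum_{n\ge0}\Bigl(\frac{\ee^{-y}}{y}\Bigr)^n.
\]
This is a convergent sum of products of completely monotone functions of $x$. Since $k\ge0$, it follows that $k\in\BF$.

Put $F=k\cdot(g\circ f)$. Then
\[
\frac{F(x)}x=\frac1{x+2-\ee^{-x-1}}=\sum_{n\ge0}\frac{\ee^{-n}\ee^{-nx}}{(x+2)^{n+1}}=\LL u(x),
\]
where
\[
u(t)=\ee^{-2t}+\sum_{n\ge1}\ee^{-n}\frac{(t-n)_+^n}{n!}\,\ee^{-2(t-n)}.
\]
If $F$ had a representation \eqref{LK}, then $F(x)/x$ would be the Laplace transform of the measure $b\delta_0+(a+\nu(t,\infty))\,\dd t$. The continuous function $u$ would then be non-increasing. However, $u'(1+)=\ee^{-1}-2\ee^{-2}>0$.
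\end{proof}

\begin{remark}
Two questions are not settled here. We do not know whether, for $f_1,f_2\in\CBF$, the conclusion of Theorem \ref{main} already follows from $f_1f_2\in\BF$; Corollary \ref{mixed} gives this when one of the outer functions is complete. Nor do we know whether Theorem \ref{main} holds for three or more general inner functions in $\CBF$ with product in $\CBF$, as it does for powers (see \cite{PS}, Remark 12).
\end{remark}

\section{Variograms of product type and sums of subordinators}\label{sec4}

If $\gamma$ is a variogram, then $\ee^{-t\gamma}$ is positive definite for all $t>0$, by Schoenberg's theorem (\cite{BF}, Theorem 7.8). It follows from \eqref{LK} that $F\circ\gamma$ is a variogram for every $F\in\BF$. Theorems \ref{main} and \ref{onesided} therefore have the following consequence.

\begin{corollary}\label{vario}
Let $d\ge1$, let $\gamma$ be a variogram on $\real^d$ and let $g_1,g_2\in\BF$.
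\begin{enumerate}
\item[\textup{(i)}] If $f_1,f_2,f_1f_2\in\CBF$, then $\xi\mapsto g_1\bigl(f_1(\gamma(\xi))\bigr)\,g_2\bigl(f_2(\gamma(\xi))\bigr)$ is a variogram.
\item[\textup{(ii)}] If $k\in\CBF$ and $f,kf\in\BF$, then $\xi\mapsto k(\gamma(\xi))\,g_1\bigl(f(\gamma(\xi))\bigr)$ is a variogram.
\end{enumerate}
\end{corollary}

Corollary 11 of \cite{PS} is part (i) with $\gamma(\xi)=|A\xi|^2$ and $f_i(x)=x^{\alpha_i}$. Taking instead $f_1(x)=\log(1+x)$ and $f_2(x)=x/\log(1+x)$, we find that
\[
\bigl(1-(1+|\xi|^2)^{-a_1}\bigr)\biggl(1-\exp\Bigl(-\frac{a_2|\xi|^2}{\log(1+|\xi|^2)}\Bigr)\biggr),\qquad a_1,a_2>0,
\]
extended by continuity to $\xi=0$, is a variogram in every dimension.

It is also possible to use one pair of exponents at short distances and another pair at long distances. The admissible range can be determined exactly.

\begin{prop}\label{crossover}
Let $d\ge1$, $\alpha_i,\beta_i\ge0$ and $f_i(x)=x^{\alpha_i}(1+x)^{\beta_i-\alpha_i}$, $i=1,2$. Then
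\[
\xi\mapsto g_1\bigl(f_1(|\xi|^2)\bigr)\,g_2\bigl(f_2(|\xi|^2)\bigr)
\]
is a variogram on $\real^d$ for all $g_1,g_2\in\BF$ if and only if $\alpha_1+\alpha_2\le1$ and $\beta_1+\beta_2\le1$.
\end{prop}

\begin{proof}
The function $f_i$ is of the form \eqref{exprep} with $\eta_i=\alpha_i$ on $(0,1)$ and $\eta_i=\beta_i$ on $[1,\infty)$. Sufficiency thus follows from \eqref{sumeta} and Corollary \ref{vario}(i).

Conversely, suppose that $\gamma(\xi)=f_1(|\xi|^2)f_2(|\xi|^2)$ is a variogram. The defining inequality, with points $0,\xi,2\xi$ and weights $1,-2,1$, gives $\gamma(2\xi)\le4\gamma(\xi)$. The ratio $\gamma(2\xi)/\gamma(\xi)$ tends to $4^{\alpha_1+\alpha_2}$ as $\xi\to0$ and to $4^{\beta_1+\beta_2}$ as $|\xi|\to\infty$. Hence both sums are at most $1$.
\end{proof}

Ma's variogram arises for $\alpha_i=\beta_i=\frac12$. The choice $\alpha_1=1$, $\alpha_2=0$ and $\beta_1=\beta_2=\frac12$ gives a companion which is smooth at the origin and is again a variogram in every dimension:
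\[
\Bigl(1-\ee^{-a_1|\xi|^2/\sqrt{1+|\xi|^2}}\Bigr)\Bigl(1-\ee^{-a_2\sqrt{1+|\xi|^2}}\Bigr),\qquad a_1,a_2>0.
\]

We end with the probabilistic meaning of Theorem \ref{main}. Recall that a subordinator $(S_t)_{t\ge0}$, possibly killed, has Laplace exponent $f\in\BF$ if $\mathbb E\,\ee^{-xS_t}=\ee^{-tf(x)}$ for all $x,t>0$.

\begin{corollary}
Let $S$ and $T$ be independent subordinators whose Laplace exponents satisfy $f_1,f_2,f_1f_2\in\CBF$. Then, for all $s,t>0$ and all Borel sets $B\subset(0,\infty)$,
\[
\mathbb P(S_s+T_t\in B)\le\mathbb P(S_s\in B)+\mathbb P(T_t\in B).
\]
\end{corollary}

\begin{proof}
Let $\mu_1$ and $\mu_2$ be the laws of $S_s$ and $T_t$, restricted to $[0,\infty)$. The derivative of $(1-\ee^{-sf_1})(1-\ee^{-tf_2})$ is the Laplace transform of the signed measure $u\,(\mu_1+\mu_2-\mu_1*\mu_2)(\dd u)$. By Theorem \ref{main}, this derivative is completely monotone. The uniqueness theorem for Laplace transforms shows that the signed measure is positive, and the claim follows on dividing by $u>0$.
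\end{proof}

\begin{thebibliography}{99}

\bibitem{BBL} Berg, C., Boyadzhiev, K. and deLaubenfels, R. (1993). Generation of generators of holomorphic semigroups. \textit{J. Austral. Math. Soc. Ser. A} \textbf{55} 246--269.

\bibitem{BF} Berg, C. and Forst, G. (1975). \textit{Potential Theory on Locally Compact Abelian Groups}. Berlin: Springer.

\bibitem{BRY} Bertoin, J., Roynette, B. and Yor, M. (2004). Some connections between (sub)critical branching mechanisms and Bernstein functions. arXiv:math/0412322.

\bibitem{Biane} Biane, P. (1997). On the free convolution with a semi-circular distribution. \textit{Indiana Univ. Math. J.} \textbf{46} 705--718.

\bibitem{BKKK} Burridge, J., Kuznetsov, A., Kwa\'snicki, M. and Kyprianou, A.E. (2014). New families of subordinators with explicit transition probability semigroup. \textit{Stochastic Process. Appl.} \textbf{124} 3480--3495. arXiv:1402.1062.

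\bibitem{CD} Chil\`es, J.-P. and Delfiner, P. (1999). \textit{Geostatistics: Modeling Spatial Uncertainty}. New York: Wiley.

\bibitem{Er} Eremenko, A. (2015). Herbert Stahl's proof of the BMV conjecture. \textit{Sb. Math.} \textbf{206} 87--92.

\bibitem{Ma} Ma, C. (2007). Why is isotropy so prevalent in spatial statistics? \textit{Proc. Amer. Math. Soc.} \textbf{135} 865--871.

\bibitem{PS} Porcu, E. and Schilling, R.L. (2011). From Schoenberg to Pick--Nevanlinna: Toward a complete picture of the variogram class. \textit{Bernoulli} \textbf{17} 441--455. arXiv:0812.2936.

\bibitem{SSV} Schilling, R.L., Song, R. and Vondra\v{c}ek, Z. (2012). \textit{Bernstein Functions: Theory and Applications}, 2nd ed. Berlin: de Gruyter.

\bibitem{Stahl} Stahl, H.R. (2013). Proof of the BMV conjecture. \textit{Acta Math.} \textbf{211} 255--290.

\bibitem{U} Uchiyama, M. (2006). A new majorization between functions, polynomials, and operator inequalities. \textit{J. Funct. Anal.} \textbf{231} 221--244.

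\end{thebibliography}

\end{document}
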